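# The shared coefficient in truncated fusion learning and its cube-root limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated fusion learning fits a population-shared coefficient together with clustered subject-specific coefficients, and chooses among local minimizers by a generalized information criterion (GIC). Its theory describes the fit when the clusters are recovered. With one observation per subject and overlapping clusters, recovery is impossible, and we ask what then becomes of the shared coefficient. We answer this for the Gaussian linear model with any bounded distribution of intercepts. The local minimizer preferred by the GIC has roughly $n^{1/6}$ clusters. Its shared coefficient is consistent and asymptotically normal, but its error has order $(n\log\log n)^{-1/3}$, and the usual confidence intervals have coverage tending to zero. These results follow from a limit theory for least squares with $K\to\infty$ clustered intercepts. The slope is consistent whenever $K=o(n)$. It is normal on the scale $K/\sqrt n$, with an explicit variance, when $K\log n=o(n^{1/4})$. The exponent $1/4$ is sharp.

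**Key words:** Fusion learning, Supervised clustering, Information criterion, Incidental parameters, Optimal quantization

## 1. Introduction

Fusion learning gives every subject its own coefficient and penalizes pairwise differences, so that subjects fall into clusters. The model also has a coefficient $\beta$ shared by all subjects, which is often the quantity of scientific interest. Li, Li, Zhang and Zheng (henceforth Li et al.) propose a truncated $L_1$ version called TRUE. They select a local minimizer by a GIC that charges about $n^{-1/2}\log\log n$ per cluster, and they compute standard errors for $\beta$ as if the selected clusters were the true ones.

If memberships are latent and the clusters are a fixed distance apart, even the Bayes rule misclassifies a positive fraction of subjects. A user may accept this and still trust the estimate of $\beta$. After all, $o(n)$ dummy variables chosen independently of the data do not disturb root-$n$ estimation. Here, however, the dummies are fitted to the residuals and can absorb most of an error in $\beta$. This leads to our question: *what is the sampling distribution of the shared coefficient at the local minimizer that the GIC prefers?*

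### 1.1. Main contributions

We first study least squares with $K\to\infty$ clustered intercepts. The slope stays consistent for every $K=o(n)$. Below a threshold at $K=n^{1/4}$, which we locate up to a logarithm, it is asymptotically normal with variance of order $K^2/n$. Above the threshold this law fails.

We then treat the number of clusters chosen by the GIC. We find its growth rate and leading constant, and we derive a Gaussian limit for the shared coefficient. For the recommended penalty the rate is essentially the cube root of $n$.

Finally, we show that the reported precision moves in the opposite direction. The actual error is about $n^{-1/3}$, while the reported standard error is about $n^{-2/3}$. To first order, their product does not depend on the number of clusters.

### 1.2. Literature review

**Clustered regression.** Ma and Huang (2017) and Li et al. study an oracle local minimizer of a fusion objective. Bryant and Williamson (1978) showed that classification likelihood can be inconsistent. For fixed $K$, Pollard (1982) proved a central limit theorem for $K$-means, and Bonhomme and Manresa (2015) adapted it to short panels. Liu et al. (2020) allow surplus groups, and Bonhomme et al. (2022) allow a diverging number, but both let the number of observations per subject diverge. Cattaneo et al. (2018) allow many controls that are not fitted to the response. We know of no earlier limit law for the slope with one observation per subject and a diverging number of fitted clusters. Our limit is Gaussian, unlike the cube-root limits of Kim and Pollard (1990).

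**Quantization.** We need each empirical center to be accurate to a vanishing fraction of a cluster width. The fast rates of Levrard (2015) require bounded support and a margin condition, which do not hold here, so we prove the required estimate directly.

Several ideas in the proofs are borrowed. The high-resolution argument is that of Bucklew and Wise (1982), and the insertion and deletion of centers follows Graf et al. (2012). Convexity by uncrossing is due to Aggarwal et al. (1994). Comparison with an ordered family of configurations comes from the calculus of variations and Aubry–Mather theory (Bangert 1988). The sharpness proof uses the link between chaos and small variance developed by Chatterjee (2014).

### 1.3. Organization

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Section A of the Supplementary Material proves the main results from five lemmas, which are proved in Section B.

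**Notations.** We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change between lines and do not depend on $n$ or $K$. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

## 2. The local minimizer preferred by the GIC

### 2.1. Problem setup

Consider the linear model with subject-specific intercepts
$$y_i=x_i^\top\beta^*+\gamma_i^*+\varepsilon_i,\qquad i=1,\dots,n,$$
where the noise variance is known and equal to one. The TRUE objective is
$$Q_n(\beta,\gamma)=\frac1{2n}\sum_i(y_i-x_i^\top\beta-\gamma_i)^2+\lambda_n\sum_{i<j}\min\{|\gamma_i-\gamma_j|,\kappa_n\}.$$
Let $K(\gamma)$ count the distinct entries of $\gamma$. Up to an additive constant, the criterion of Li et al. is
$$\mathrm{GIC}(\beta,\gamma)=\frac1{2n}\sum_i(y_i-x_i^\top\beta-\gamma_i)^2+\phi_nK(\gamma).\tag{1}$$
They require $\sqrt n\,\phi_n\to\infty$ and recommend
$$\phi_n=C_n n^{-1/2}\log\log n,\qquad C_n\in[1,5].\tag{2}$$

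### 2.2. The selected fit

Let $(\hat\beta,\hat\gamma)$ minimize (1) over all $(\beta,\gamma)$, and put $\hat K=K(\hat\gamma)$.

**Proposition 1.** *If $0<\kappa_n^2<8\phi_n$ and $n^2\lambda_n^2\ge\sum_i(y_i-\bar y)^2$, then $(\hat\beta,\hat\gamma)$ is a local minimizer of $Q_n$.*

Take $\kappa_n=a\lambda_n$, as Li et al. do. Under the model below, both conditions hold with probability tending to one if $\sqrt n\lambda_n\to\infty$ and $\lambda_n=O(n^{-1/4})$. These values lie in the range of their oracle theorem. Once the tuning grid contains such a value, $(\hat\beta,\hat\gamma)$ is therefore the local minimizer of TRUE with the smallest GIC.

We also write $\hat\beta_K$ for any least squares estimator of $\beta$ under the constraint $K(\gamma)\le K$.

## 3. Asymptotic properties of the shared coefficient

### 3.1. Technical assumptions

**Assumption 1.** *The triples $(x_i,\gamma_i^*,\varepsilon_i)$ are i.i.d. from a fixed law and have independent components. The noise is standard normal, $x_i\in\mathbb R^p$ is Gaussian with nonsingular covariance $\Sigma$, and $\gamma_i^*$ is bounded.*

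This covers homogeneous data, any finite number of clusters at any fixed separation, and continuous heterogeneity. Let $f$ be the density of $\gamma_i^*+\varepsilon_i$, and define
$$s=-\frac{f'}f,\qquad g=\frac{f^{1/3}}{\int f^{1/3}},\qquad J=J(f)=\frac1{12}\Big(\int f^{1/3}\Big)^3,\qquad H=\int s'g=\frac13\int s^2g>0 .$$
For homogeneous data, $J=\sqrt3\,\pi/2$ and $H=1$.

### 3.2. Theoretical results

**Theorem 1.** *(A diverging number of clusters) Suppose Assumption 1 holds, $K\to\infty$ and $K=o(n)$. Then:*

*(i) $\hat\beta_K\to\beta^*$ in probability.*

*(ii) If $K\log n=o(n^{1/4})$, then*
$$\frac{\sqrt n}{K}(\hat\beta_K-\beta^*)\xrightarrow{d}N\Big(0,\frac{\Sigma^{-1}}{JH^2}\Big).$$

*(iii) If $K/n^{1/4}\to\infty$, then $\frac{\sqrt n}{K}(\hat\beta_K-\beta^*)\to0$ in probability.*

The scales have a simple interpretation. After the intercepts are profiled out, the residual sum of squares has curvature of order $n/K^2$ and a random slope of order $\sqrt n/K$. Their ratio gives the error $K/\sqrt n$. This error reaches the cluster width $1/K$ when $K=n^{1/4}$. Beyond that point the random slope averages out over distances shorter than $K/\sqrt n$.

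**Theorem 2.** *(The selected fit) Suppose Assumption 1 holds, $\phi_n\to0$ and $\sqrt n\,\phi_n\to\infty$. Then $\hat K(\phi_n/J)^{1/3}\to1$ in probability. With probability tending to one, $\hat K$ is one of two consecutive deterministic integers. Moreover,*
$$\sqrt n\,\phi_n^{1/3}(\hat\beta-\beta^*)\xrightarrow{d}N\big(0,\;J^{-1/3}H^{-2}\,\Sigma^{-1}\big).$$
*For the choice (2), the normalizing factor is $(C_n\,n\log\log n)^{1/3}$.*

Thus no vanishing penalty with $\sqrt n\phi_n\to\infty$ gives root-$n$ estimation, although ordinary least squares without clusters does.

Theorem 3 of Li et al. caps the number of clusters and asserts that the GIC selects the true partition. Its proof treats each competing partition as fixed. Competitors that depend on the data behave differently: splitting a true cluster by the signs of its residuals lowers the first term of (1) by a constant, which eventually exceeds $\phi_n$.

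For inference, let $\hat\psi$ be the residual vector of the selected fit, and let $\tilde X$ be the covariate matrix centered within the fitted clusters. The classical and sandwich covariance estimators are
$$\hat\Omega=\frac{|\hat\psi|^2}{n}(\tilde X^\top\tilde X)^{-1},\qquad \hat\Omega_{\rm sw}=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\mathrm{diag}(\hat\psi_i^2)\tilde X(\tilde X^\top\tilde X)^{-1}.$$
The second is the $\beta$-block of the estimator of Li et al.

**Theorem 3.** *(Reported precision) Under the conditions of Theorem 2, $n\hat K^2\hat\Omega\to J\Sigma^{-1}$ in probability and $n\hat K^2\|\hat\Omega_{\rm sw}\|=O_P(\log n)$. For each coordinate $j$,*
$$\frac1{\hat K^{2}}\cdot\frac{\hat\beta_j-\beta_j^*}{\hat\Omega_{jj}^{1/2}}\xrightarrow{d}N\big(0,(JH)^{-2}\big).$$
*For the choice (2), Wald intervals based on either estimator have coverage tending to zero.*

In particular, the asymptotic standard deviation of $\hat\beta_j$ times its classical standard error is asymptotic to $(\Sigma^{-1})_{jj}/(nH)$. Doubling the number of clusters doubles the error and halves the reported error.

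## 4. Discussion

The shared coefficient survives the failure of cluster recovery, but it loses its rate and its standard errors. Under Assumption 1 it is better estimated without the clusters. The effect is easy to miss because $\hat K$ grows slowly. At $n=300$, the asymptotic formula gives about two or three clusters for homogeneous data as $C_n$ ranges over $[1,5]$.

Our results concern the best local minimizer according to the GIC. A stagewise or ADMM path visits only some local minimizers, and we make no claim about a particular path. We also leave open the window $n^{1/4}/\log n\lesssim K\lesssim n^{1/4}$, the exact rate above it, non-Gaussian designs and heterogeneous slopes.

## References

Aggarwal A, Schieber B, Tokuyama T (1994) Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12:263–280.

Bangert V (1988) Mather sets for twist maps and geodesics on tori. *Dynamics Reported* 1:1–56.

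Bonhomme S, Lamadon T, Manresa E (2022) Discretizing unobserved heterogeneity. *Econometrica* 90(2):625–643.

Bonhomme S, Manresa E (2015) Grouped patterns of heterogeneity in panel data. *Econometrica* 83(3):1147–1184.

Bryant P, Williamson JA (1978) Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65(2):273–281.

Bucklew JA, Wise GL (1982) Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inf. Theory* 28(2):239–247.

Cattaneo MD, Jansson M, Newey WK (2018) Inference in linear regression models with many covariates and heteroscedasticity. *J. Am. Stat. Assoc.* 113(523):1350–1361.

Chatterjee S (2014) *Superconcentration and Related Topics* (Springer).

Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions* (Springer).

Graf S, Luschgy H, Pagès G (2012) The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* 40(4):1795–1828.

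Kim J, Pollard D (1990) Cube root asymptotics. *Ann. Stat.* 18(1):191–219.

Levrard C (2015) Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Stat.* 43(2):592–619.

Li L, Li Y, Zhang J, Zheng Z. Truncated fusion learning on supervised clustering and its fast stagewise algorithm. Manuscript submitted to *INFORMS J. Comput.*

Liu R, Shang Z, Zhang Y, Zhou Q (2020) Identification and estimation in panel models with overspecified number of groups. *J. Econom.* 215(2):574–590.

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.* 112(517):410–423.

Pollard D (1982) A central limit theorem for $k$-means clustering. *Ann. Probab.* 10(4):919–926.

---

# Supplementary Material

## A. Proofs of main results

By affine equivariance we take $\beta^*=0$, $\mathbb Ex_i=0$ and $\Sigma=I$. Put $u_i=\gamma_i^*+\varepsilon_i$, with law $P$ and empirical law $P_n$. Let $f_\sigma$ be the density of $\gamma_i^*+\sigma\varepsilon_i$, and let $s_\sigma=-f_\sigma'/f_\sigma$. The residual $r_i(b)=u_i-x_i^\top b$ has density $f_\sigma$ with $\sigma^2=1+|b|^2$.

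We have $s_\sigma(x)=\sigma^{-2}\{x-\mathbb E(\gamma^*\mid\gamma^*+\sigma\varepsilon=x)\}$. Hence $s_\sigma'$ and $s_\sigma''$ are bounded uniformly in $\sigma\in[1,2]$, and $s'(x)\to1$ as $|x|\to\infty$. It follows that
$$f(y)\ge cf(x)\ \text{ if } y\in\mathrm{conv}(\{x\}\cup[-2,2]),\qquad f(y)\asymp f(x)\ \text{ if } |y-x|\le \frac{C}{1+|x|}.\tag{3}$$

For a finite set $\alpha\subset\mathbb R$ of centers, let $\rho_\alpha(x)=\mathrm{dist}(x,\alpha)^2$ and $D(\alpha)=P\rho_\alpha$. Define
$$V_K=\min_{\#\alpha\le K}D(\alpha),\qquad M_K(r)=\min_{\#\alpha\le K}\sum_i\rho_\alpha(r_i),\qquad \theta=2n\phi_n .$$
Then $\hat\beta_K$ minimizes $M_K(r(b))$, and $(\hat K,\hat\beta)$ minimizes $M_k(r(b))+\theta k$.

We use Zador's theorem: $K^2V_K\to J(f)$ for every density $f$ on $\mathbb R$ with a finite moment of order greater than two (Graf and Luschgy 2000, Theorem 6.2). Let $\alpha_1^\circ<\dots<\alpha_K^\circ$ attain $V_K$, and put
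$$h_k=\alpha^\circ_{k+1}-\alpha^\circ_k,\qquad \ell(x)=K^{-1}f(x)^{-1/3}.$$

**Lemma 1.** *Both $V_K$ and $M_K(r)$ are convex in $K$, and $V_K-V_{K+1}\sim2JK^{-3}$. For large $K$,*
$$\mathrm{dist}(x,\alpha^\circ)\le C\min\{\ell(x),1+|x|\},\qquad h_k\asymp\ell(\alpha^\circ_k)\asymp\ell(\alpha^\circ_{k+1}),\qquad \ell(\alpha_k^\circ)\le \frac C{1+|\alpha_k^\circ|}.$$
*Consequently $\max_kh_k\to0$, $\max_k|\alpha_k^\circ|\le C\sqrt{\log K}$, and $P\rho_{\alpha^\circ}^q\le C_qK^{-2}$ for $q\ge1$.*

**Lemma 2.** *For large $K$, $V_{K-1}-2V_K+V_{K+1}\ge cK^{-4}$.*

**Lemma 3.** *Let $K\to\infty$ with $K\log n=o(n^{1/4})$, and let $\hat\alpha_1<\dots<\hat\alpha_K$ attain $M_K(u)$. Then*
$$\max_k\frac{|\hat\alpha_k-\alpha_k^\circ|}{\ell(\alpha_k^\circ)}=o_P(1),\qquad M_K(u)=nV_K+O_P(\sqrt n/K).$$

**Lemma 4.** *Let $K=o(n)$. The sample means of $1\{r_i(b)\in U\}$ and $x_i1\{r_i(b)\in U\}$ differ from their expectations by $o_P(1)$, uniformly over $b\in\mathbb R^p$ and unions $U$ of at most $K+1$ intervals.*

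**Lemma 5.** *Let $K\to\infty$. Let $\mu_n$ be probability measures such that $\mu_n(U)-\int_Uf_\sigma\to0$ uniformly over unions of at most $K+1$ intervals. Let $\alpha=\alpha_n$ have at most $K$ points.*

*(a) $\liminf K^2\mu_n\rho_\alpha\ge J(f_\sigma)$.*

*(b) If $\sigma=1$ and $K^2\mu_n\rho_\alpha\to J$, then $K^2\rho_\alpha\,d\mu_n\to Jg\,dx$ weakly, and $K^2\rho_\alpha$ is uniformly integrable under $\mu_n$.*

We apply Lemma 5 to the empirical law of $r(b)$, also for random $b$. To do so we pass to subsequences along which Lemma 4, and any convergence already established, hold almost surely.

### A.1. Proof of Proposition 1

Merging two fitted clusters of sizes $N,N'$ at distance $h$ raises the residual sum of squares by $NN'h^2/(N+N')\le nh^2/4$. By optimality this increase is at least $\theta$. Hence $h^2\ge8\phi_n>\kappa_n^2$, so the penalty terms between clusters are locally constant.

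Perturb $\hat\gamma$ by a small vector $d$, and perturb $\hat\beta$ arbitrarily. The penalty rises by $\lambda_n\sum'|d_i-d_j|$, where $\sum'$ runs over pairs $i<j$ in a common cluster. By convexity and the normal equations, the loss changes by at least
$$-\frac1n\sum_i\hat\psi_id_i=-\frac1n{\sum}'\frac{(\hat\psi_i-\hat\psi_j)(d_i-d_j)}{N_{ij}}\ge-\frac{|\hat\psi|}{n}{\sum}'|d_i-d_j|,$$
where $N_{ij}\ge2$ is the size of that cluster. Comparison with the constant fit gives $|\hat\psi|^2\le\sum_i(y_i-\bar y)^2\le n^2\lambda_n^2$. So $Q_n$ does not decrease. ∎

### A.2. Proof of Theorem 1

Steps 1 and 2 treat two criteria together, for later use. In the *plain case*, $\mathcal M(b)=M_K(r(b))$. In the *penalized case*, $\mathcal M(b)=\min_k\{M_k(r(b))+\theta k\}$, with $\phi_n$ as in Theorem 2 and $K\sim(J/\phi_n)^{1/3}$. Let $\hat b$ minimize $\mathcal M$, and put $\delta=K/\sqrt n$.

**Step 1: consistency.** The set $\{x:K\,\mathrm{dist}(x,\alpha)\le\sigma/2\}$ has length at most $\sigma$, so its $f_\sigma$-probability is at most $(2\pi)^{-1/2}<1/2$. By Lemma 4, with probability tending to one,
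$$\delta^2M_K(r(b))\ge(1+|b|^2)/8\quad\text{for all }b.\tag{4}$$
Lemma 5(a) gives $\delta^2M_K(u)\ge J-o_P(1)$, while $\mathbb E\,\delta^2M_K(u)\le K^2V_K\to J$. Therefore
$$\delta^2M_K(u)\to J\quad\text{in }L^1.\tag{5}$$

In the plain case, $\hat b$ is bounded by (4), and every limit point satisfies $J(f_\sigma)\le J$. For $\sigma>1$, $f_\sigma$ is a Gaussian convolution of $f$, so strict concavity of the cube root gives $J(f_\sigma)>J$. This proves (i).

In the penalized case, $\delta^2\theta k\sim2Jk/K$, so $\delta^2\mathcal M(0)\le3J+o_P(1)$. Consider any sequence $(b,k)$ with $\delta^2\{M_k(r(b))+\theta k\}\le3J+o(1)$. Eventually $k\le2K$, and $b$ is bounded by (4) applied to $2K$. Every limit point $(\sigma,a)$ of $(\sqrt{1+|b|^2},k/K)$ satisfies
$$J(f_\sigma)a^{-2}+2Ja\le3J,$$
where $a=0$ is excluded by monotonicity of $M_k$ in $k$. Since $a^{-2}+2a\ge3$, with equality only at $a=1$, every such sequence satisfies
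$$b\to0,\qquad k/K\to1,\qquad\delta^2M_k(r(b))\to J.\tag{6}$$

If $\delta$ is bounded away from zero, (iii) follows from (i). By passing to subsequences, we assume from now on that $\delta\to0$.

**Step 2: localization.** Let $\psi_i(b)$ be $r_i(b)$ minus its cluster mean in an optimal clustering, chosen as a function of $r(b)$. The function $\mathcal M$ is a minimum of finitely many quadratics. It is therefore locally Lipschitz, with gradient $-2\sum_i\psi_i(b)x_i$ almost everywhere.

Gaussian conditioning gives $\mathbb E\{x_i\mid r_i(b)\}=-b\,s_\sigma(r_i(b))$. Put $\tilde x_i(b)=x_i+b\,s_\sigma(r_i(b))$. Then
$$\nabla\mathcal M(b)=2A(b)\,b-2S(b),\qquad A(b)=\sum_i\psi_i(b)s_\sigma(r_i(b)),\qquad S(b)=\sum_i\psi_i(b)\tilde x_i(b).$$
The residuals sum to zero in each cluster, so
$$A(b)=\sum_i\psi_i\{s_\sigma(r_i)-s_\sigma(r_i-\psi_i)\}=\sum_i\psi_i^2\{s_\sigma'(r_i)+O(|\psi_i|\wedge1)\}.\tag{7}$$

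Let $|b|\le1$. Given $r(b)$, the $\tilde x_i(b)$ are independent and centered, and each is a Gaussian vector plus a bounded one. Hence $\mathbb E(|S|^q\mid r(b))\le C_q(\sum_i\psi_i^2)^{q/2}$. To bound $\sum_i\psi_i^2\le\mathcal M(b)$, use $K$ optimal centers for $f_2$. Lemma 1 applies to $f_2$ after rescaling, and $f_\sigma\le2f_2$. Rosenthal's inequality then gives $\mathbb E\mathcal M(b)^q\le C_q\delta^{-2q}$. Thus
$$\sup_{|b|\le1}\mathbb E\{|\delta^2A(b)|^q+|\delta S(b)|^q\}\le C_q\qquad(q\ge2).\tag{8}$$

Fix $q>\max(p,2)$. On the ball $B_R\subset\mathbb R^p$, Morrey's inequality states that
$$\sup_{B_R}|F-F(0)|\le CR\Big(\frac1{\mathrm{vol}B_R}\int_{B_R}|\nabla F|^q\Big)^{1/q}.\tag{9}$$
The same integral controls a Hölder seminorm of $F$.

Choose $\eta_n\to0$ with $\eta_n/\delta\to\infty$ and $\mathbb P(|\hat b|\le\eta_n/2)\to1$. By (8) and (9), $\delta^2\{\mathcal M(b)-\mathcal M(0)\}=o_P(1)$ uniformly over $|b|\le\eta_n$. By (5) or (6), Lemma 5(b) applies along every sequence of such $b$. Together with (7), this yields
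$$\sup_{|b|\le\eta_n}|\delta^2A(b)-JH|=o_P(1).\tag{10}$$

Define
$$Y_n(z)=\mathcal M(\delta z)-\mathcal M(0)-JH|z|^2,\qquad \nabla Y_n(z)=2\{\delta^2A(\delta z)-JH\}z-2\delta S(\delta z).$$
By (8)–(10), uniformly in $R\le\eta_n/\delta$,
$$\sup_{B_R}|Y_n|\le o_P(1)R^2+RW_R,\qquad\text{where }\mathbb EW_R^q\le C.$$
Put $\hat z=\hat b/\delta$, so that $Y_n(\hat z)\le-JH|\hat z|^2$. Outside one event of vanishing probability, $2^{j-1}<|\hat z|\le2^j$ forces $W_{2^j}\ge c2^j$. This has probability at most $C2^{-jq}$, which is summable. Hence $\hat z=O_P(1)$. The Hölder bound also shows that $Y_n$ is tight in $C(B_R)$ for each fixed $R$.

**Step 3: proof of (ii).** We are now in the plain case. Let $\psi^\circ(x)$ be $x$ minus its nearest point of $\alpha^\circ$. We claim that
$$\delta^2\sum_i\{\psi_i(b)-\psi^\circ(r_i(b))\}^2=o_P(1)\qquad\text{for }b=\delta z,\ z\text{ fixed}.\tag{11}$$

First let $b=0$. By Lemma 3, $K\{\psi_i(0)-\psi^\circ(u_i)\}=o_P(1)$ uniformly over those $u_i$ that lie in a fixed compact set and at least $\epsilon/K$ from every midpoint of $\alpha^\circ$. By Lemma 1, the excluded set has arbitrarily small probability. The $K^2\psi_i(0)^2$ are uniformly integrable by Lemma 5(b), and $K^2(\psi^\circ)^2\le Cf^{-2/3}\in L^1(P)$. This proves (11) at zero. The squared Hellinger distance between the laws of $r(\delta z)$ and $u$ is $O(n\delta^4)=O(K^4/n)\to0$, so (11) holds for every $z$.

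Conditioning on $r(b)$ and using (11), we obtain
$$\delta S(b)-\delta S(0)=\frac1{\sqrt n}\sum_iK\{\psi^\circ(r_i(b))\tilde x_i(b)-\psi^\circ(u_i)x_i\}+o_P(1).$$
The summands are i.i.d. and centered. They tend to zero in probability, because $K|b|\to0$ and so $r_i(b)$ and $u_i$ share a cell with probability tending to one. They are bounded in $L^{5/2}$, because $\int f^{-5/6}f_\sigma$ is bounded for $\sigma$ near one. Their variance therefore tends to zero, and $\delta S(\delta z)-\delta S(0)=o_P(1)$.

By (8) and (10), $\nabla Y_n(z)+2\delta S(0)\to0$ in $L^q$ for each $z$. Dominated convergence and (9) give
$$\sup_{|z|\le R}|Y_n(z)+2\delta z^\top S(0)|=o_P(1).$$
Since $\hat z$ and $\delta S(0)$ are tight,
$$\hat z=\frac{\delta}{JH}\sum_i\psi_i(0)x_i+o_P(1).\tag{12}$$
Given $u$, the leading term is centered Gaussian with covariance $\delta^2M_K(u)(JH)^{-2}I$. Now (5) proves (ii).

**Step 4: proof of (iii).** By tightness it suffices to show $Y_n(z)=o_P(1)$ for each fixed $z\ne0$. Put
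$$b=\delta z,\qquad \varepsilon_i'=(\varepsilon_i-x_i^\top b)/\sigma,\qquad F(e)=M_K(\gamma^*+e).$$
Then
$$\mathcal M(b)-\mathcal M(0)=\{F(\sigma\varepsilon')-F(\varepsilon')\}+\{F(\varepsilon')-F(\varepsilon)\}.$$

The derivative of $F(\tau\varepsilon')$ in $\tau$ is $2\sum_i\psi_i\varepsilon_i'$, where $\psi_i$ are the residuals of $r=\gamma^*+\tau\varepsilon'$. Given $r$, each $\varepsilon'_i$ equals $\tau s_\tau(r_i)$ plus a bounded centered variable, independently over $i$. By (8) and (10), the derivative is $2\tau\delta^{-2}\{JH+o(1)\}$ in $L^1$, uniformly in $\tau\in[1,\sigma]$. As $\sigma^2-1=\delta^2|z|^2$, the first bracket converges to $JH|z|^2$.

It remains to show that the second bracket vanishes. Given $\gamma^*$, the vectors $\varepsilon,\varepsilon'$ are standard Gaussian with correlation $e^{-t}$, where $t=\log\sigma\asymp\delta^2$. Let $\mathcal O_\tau$ be the Ornstein–Uhlenbeck semigroup. The Hermite expansion of $F$ and exchangeability give
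$$\mathbb E\{F(\varepsilon')-F(\varepsilon)\}^2\le2n\int_0^t\mathbb E(\mathcal O_{\tau/2}\partial_1F)^2\,d\tau.\tag{13}$$

Let $\Delta=M_K(u_1,\dots,u_n)-M_K(u_2,\dots,u_n)\ge0$. For $\Lambda>0$, almost everywhere,
$$\partial_1F=2\psi_1=\partial_1(\Delta\wedge\Lambda K^{-2})+2\psi_11\{K^2\Delta>\Lambda\}.$$
By Gaussian integration by parts, $\mathcal O_{\tau/2}$ maps the first term to a function bounded by $\Lambda K^{-2}(1-e^{-\tau})^{-1/2}$. Use this bound for $\tau\ge\epsilon t$, and use $L^2$-contractivity for everything else. Since $nt\asymp K^2$, the right side of (13) is at most
$$C\Big[\epsilon+\frac{\Lambda^2n}{\epsilon K^4}+\mathbb E\,K^2\psi_1^21\{K^2\Delta>\Lambda\}\Big].\tag{14}$$

The variables $K^2\psi_1^2$ are uniformly integrable, by exchangeability, (5) and Lemma 5(b). If $\tilde\alpha$ is optimal for $u_2,\dots,u_n$, then $\Delta\le\rho_{\tilde\alpha}(u_1)$. The set $\{K^2\rho_{\tilde\alpha}>\Lambda\}$ is a union of at most $K+1$ intervals and is independent of $u_1$. Lemma 4 and Markov's inequality for the empirical law of $u_2,\dots,u_n$ give
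$$\mathbb P(K^2\Delta>\Lambda)\le C/\Lambda+o(1).$$
In (14), let $n\to\infty$, then $\Lambda\to\infty$, then $\epsilon\to0$. The bound tends to zero, which proves (iii). ∎

### A.3. Proof of Theorem 2

Choose $K$ so that $V_K-V_{K+1}$ is as close as possible to $2\phi_n$. Lemma 1 gives $K\sim(J/\phi_n)^{1/3}$, so $K^3=o(\sqrt n)$. Lemma 2 gives
$$V_{K-1}-V_K\ge2\phi_n+cK^{-4},\qquad V_{K+1}-V_{K+2}\le2\phi_n-cK^{-4}.$$

Step 2 in the penalized case shows $\hat\beta=O_P(\delta)$. Now use tightness of $Y_n$ in the plain case, followed by Lemma 3. For each of the four values $k=K-1,\dots,K+2$,
$$M_k(r(\hat\beta))=M_k(u)+O_P(1)=nV_k+o_P(nK^{-4}).$$
The integer $\hat K$ minimizes the convex sequence $M_k(r(\hat\beta))+\theta k$. Hence $\hat K\in\{K,K+1\}$ with probability tending to one. The choice between these two is decided by the sign of $G(u)+O_P(1)$, where
$$G(u)=M_K(u)-M_{K+1}(u)-\theta .$$

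We next show that $|G(u)|\to\infty$ in probability. Since $\theta/\sqrt n\to\infty$, we can choose $a_n$ with $\sqrt n\,a_n\to0$ and $\theta a_n\to\infty$. The density $f$ has finite Fisher information for scale. So the laws of $(1+a)u$ and $u$ differ by $o(1)$ in total variation, uniformly over $a\in[0,a_n]$. By homogeneity,
$$G((1+a)u)=(1+a)^2\{G(u)+\theta\}-\theta.$$
For fixed $L$ and large $n$, the set of $a\in[0,a_n]$ for which this lies in $[-L,L]$ has length at most $2L/\theta$. Averaging over $a$ gives
$$\mathbb P(|G(u)|\le L)\le \frac{2L}{\theta a_n}+o(1)\to0.$$

Thus, with probability tending to one, $\hat K$ equals $K+1\{G(u)>0\}$, which depends on $u$ alone. Expansion (12) holds for both $K$ and $K+1$. Given $u$, the leading term for the selected value is centered Gaussian, with covariance tending to $I/(JH^2)$. Finally $\delta\sim J^{1/3}n^{-1/2}\phi_n^{-1/3}$, which gives the stated limit. ∎

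### A.4. Proof of Theorem 3

Let the fitted clusters have sizes $N_k$ and covariate means $\bar x_k$. They are intervals in the values $r_i(\hat\beta)$. For every Borel set $U$,
$$|\mathbb E\,x_i1\{r_i(b)\in U\}|\le|b|\,\mathbb E|s_\sigma(r_i(b))|\le C|b|.$$
Apply Lemma 4 to the union of the clusters on which a given coordinate of $\bar x_k$ has a given sign. Since $\hat\beta=o_P(1)$, we get $\sum_kN_k|\bar x_k|=o_P(n)$. Also $\sum_kN_k|\bar x_k|^3\le\sum_i|x_i|^3=O_P(n)$. By Cauchy–Schwarz, $\sum_kN_k|\bar x_k|^2=o_P(n)$, so $\tilde X^\top\tilde X/n\to I$.

By (6), $\hat K^2|\hat\psi|^2/n\to J$, which gives the limit of $\hat\Omega$. The largest squared row norm of $\tilde X$ is at most $4\max_i|x_i|^2=O_P(\log n)$, which gives the bound on $\hat\Omega_{\rm sw}$. The remaining claims follow from Theorem 2, because $\hat K^2/\sqrt{\log n}\to\infty$ under (2). ∎

## B. Additional technical details

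### B.1. Proof of Lemma 1

For $a\le a'$ put $\chi(a,a')=\int_a^{a'}\min\{(x-a)^2,(a'-x)^2\}f(x)\,dx$. With $\alpha_0=-\infty$ and $\alpha_{K+1}=\infty$,
$$D(\alpha)=\sum_{k=0}^K\chi(\alpha_k,\alpha_{k+1}),\qquad \partial_a\partial_{a'}\chi=-\frac{a'-a}2f\Big(\frac{a+a'}2\Big)\le0.\tag{15}$$

Let $\xi$ and $\zeta$ be ordered lists of $K-1$ and $K+1$ centers. Take the coordinatewise minimum and maximum of $(-\infty,-\infty,\xi,\infty,\infty)$ and $(-\infty,\zeta,\infty)$. Each has $K$ finite entries, namely
$$\alpha_k'=\xi_k\wedge\zeta_{k+1},\qquad\alpha''_k=\xi_{k-1}\vee\zeta_k\qquad(\xi_0=-\infty,\ \xi_K=\infty).$$
The sign in (15) gives
$$D(\alpha')+D(\alpha'')\le D(\xi)+D(\zeta).\tag{16}$$
This argument works for any continuous density with finite variance, and hence by approximation for empirical measures. Convexity follows. Differencing the convex sequence $V_K\sim JK^{-2}$ gives $V_K-V_{K+1}\sim2JK^{-3}$.

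Since $V_K\to0$, the set $\alpha^\circ$ eventually meets every fixed open interval. Thus $d=\mathrm{dist}(x,\alpha^\circ)\le1+|x|$. Inserting a center at $x$ lowers $\rho_{\alpha^\circ}$ by at least $d^2/2$ on $[x-d/4,x+d/4]$. By (3), $f\ge cf(x)$ on the half of this interval facing the origin. Hence $cd^3f(x)\le V_K-V_{K+1}$, that is, $d\le C\ell(x)$.

Each $\alpha_k^\circ$ is the mean of its cell, whose probability we call $p_k$. Reassigning that cell to a neighboring center at distance $h$ costs $p_kh^2$. Therefore
$$p_kh^2\ge V_{K-1}-V_K\ge cK^{-3}.\tag{17}$$

For the last cell $[m,\infty)$ we have $m\to\infty$. Since $s(x)\sim x$, we have $p_K\asymp f(m)/m$ and $h_{K-1}=2(\alpha_K^\circ-m)\asymp1/m$. So (17) gives $\ell(m)\le C/m$. The first cell is symmetric. By (3), $\ell(x)\le C/(1+|x|)$ throughout $[\alpha_1^\circ,\alpha_K^\circ]$.

The distance bound at midpoints, together with (3), now shows that $f$ varies by a bounded factor on each gap and that $h_k\le C\ell(\alpha_k^\circ)$. For an interior cell, $p_k\le Cf(\alpha_k^\circ)\ell(\alpha_k^\circ)$. Then (17) bounds both adjacent gaps below by $c\ell(\alpha_k^\circ)$. The claims about $\max h_k$ and $\max|\alpha_k^\circ|$ follow from these bounds. The moment bound follows from $\rho_{\alpha^\circ}^qf\le C_qK^{-2}(1+|x|)^{2q-2}f^{1/3}$. ∎

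### B.2. A stability inequality

Lemmas 2 and 3 both rest on a lower bound for $D(\alpha)-V_K$. The function $D$ is not convex. We compare $\alpha$ with a family of deformations of $\alpha^\circ$ along which every center is pushed back towards its starting point.

For large $R_1$, consider the smooth functions $\omega$ with $\omega'>0$ everywhere and $\omega=s/3$ outside $[-R_1,R_1]$. They form a convex set. On this set $\int\omega g$ takes both signs, since $\omega$ may stay close to either endpoint value on almost all of the interval. Choose $\omega$ with $\int\omega g=0$, and put
$$v(x)=\frac1{g(x)}\int_x^\infty\omega g .$$
Then $v>0$. Since $g'=-sg/3$, we have $v=1$ outside $[-R_1,R_1]$, and $sv/3-v'=\omega$ everywhere.

Let $T_t$ be the flow of $\dot x=v(x)$, and put $a_k(t)=T_t\alpha_k^\circ$. Then $|T_tx-x|\asymp|t|$ and $T_t'(x)=v(T_tx)/v(x)\asymp1$, uniformly in $t$ and $x$. In particular, the gaps of $a(t)$ are comparable to $h_k$ for all $t$.

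**Lemma 6.** *There is $c_0>0$ such that the following holds for large $K$. Let $\alpha_1\le\dots\le\alpha_K$, and write $\alpha_k=a_k(t_k)$. If $\mathcal E=D(\alpha)-V_K\le c_0K^{-3}/\log K$, then*
$$\sum_k\frac{(t_{k+1}-t_k)^2}{h_k^2}\le CK^3\mathcal E,\qquad t_k^2\le C\mathcal E\min\{K^3,\;K^4\ell(\alpha_k^\circ)^2\}.$$

*Proof.* **Step 1: the restoring force.** Fix $k$. Write $a=a_k(t)$, and let $2d_-$ and $2d_+$ be the adjacent gaps. Then
$$F_k(t):=\partial_kD(a(t))=2(I_--I_+),\qquad I_\pm=\int_0^{d_\pm}wf(a\pm w)\,dw,$$
and $F_k(0)=0$. Let $\bar s_\pm$ be the average of $s(a\pm w)$ with weight $wf(a\pm w)$ on $[0,d_\pm]$. Differentiation gives
$$\frac d{dt}\log\frac{I_-}{I_+}=v(a)(\bar s_+-\bar s_-)+\frac{d_-f(a-d_-)}{I_-}\,\frac{v(a)-v(a-2d_-)}2-\frac{d_+f(a+d_+)}{I_+}\,\frac{v(a+2d_+)-v(a)}2 .$$

Let $1<k<K$. If $|a|\ge R_1+1$, only the first term remains, and it is positive because $s$ is increasing there. For $a$ in a bounded set, Taylor expansion gives
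$$\bar s_\pm=s(a)\pm\tfrac23d_\pm s'(a)+O(d_\pm^2),\qquad \frac{d_\pm f(a\pm d_\pm)}{I_\pm}=\frac2{d_\pm}\Big\{1\mp\frac{s(a)d_\pm}3+O(d_\pm^2)\Big\}.$$
So the derivative equals
$$2(d_-+d_+)\big(\tfrac13s'v+\tfrac13sv'-v''\big)(a)+O(d_-^2+d_+^2)=2(d_-+d_+)\{\omega'(a)+o(1)\}>0 .$$
Hence $tF_k(t)\ge0$ for all $t$.

For $k=K$ we have $d_+=\infty$, and the last term is absent. The same monotonicity holds while $a\ge R_1+1$. If $a<R_1+1$, then $t<0$ and $I_+\ge c>I_-$, so again $tF_k(t)\ge0$. The case $k=1$ is symmetric.

Call $k$ *central* if $|\alpha_k^\circ|\le1$. By Lemma 1 there are at least $cK$ central indices. For these and $|t|\le1$, we have $d_\pm\asymp K^{-1}$ and $I_\pm\asymp K^{-2}$. The expansion then gives $|F_k(t)|\ge cK^{-3}|t|$.

**Step 2: an exact decomposition.** For a $C^2$ function $\Gamma$ of two variables,
$$\Gamma(\tau,\tau')-\Gamma(0,0)=\int_0^\tau\partial_1\Gamma(t,t)\,dt+\int_0^{\tau'}\partial_2\Gamma(t,t)\,dt-\iint_{\triangle(\tau,\tau')}\partial_1\partial_2\Gamma,$$
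where the triangle has vertices $(\tau,\tau)$, $(\tau',\tau')$ and $(\tau,\tau')$. Apply this to $\chi(a_k(t),a_{k+1}(t'))$. The region $a_k(t)\le a_{k+1}(t')$ is a half-plane, because the flow is a translation in the coordinate $\int dx/v$. It therefore contains $\triangle(t_k,t_{k+1})$. Summing over $k$ and including the two end terms of (15), we get
$$\mathcal E=\sum_{k=1}^K\int_0^{t_k}v(a_k(t))F_k(t)\,dt+\sum_{k=1}^{K-1}\iint_{\triangle(t_k,t_{k+1})}v(a)v(a')\frac{a'-a}2f\Big(\frac{a+a'}2\Big)\,dt\,dt',\tag{18}$$
where $a=a_k(t)$ and $a'=a_{k+1}(t')$. Every term is nonnegative.

**Step 3: propagation to the tails.** The first sum in (18) is at least $cK^{-3}\sum_{k\text{ central}}(t_k^2\wedge1)$. So some central $k_0$ has $t_{k_0}^2\le CK^2\mathcal E$.

Suppose that $t_k^2\le1/\log K$ for $k_0\le k<j$. By Lemma 1 and (3), the $k$th integrand in the second sum is at least $ch_kf(\alpha_k^\circ)\asymp K^{-3}h_k^{-2}$ within distance $ch_k$ of $(t_k,t_k)$. That integral is therefore at least
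$$cK^{-3}\min\{(t_{k+1}-t_k)^2/h_k^2,\;1\}.$$
Since $K^3\mathcal E\to0$, the minimum is its first argument. Hence $\sum_{k_0\le k<j}(t_{k+1}-t_k)^2/h_k^2\le CK^3\mathcal E$.

For these $k$, (3) gives $h_k\le C\ell(\alpha_j^\circ)$, and the $h_k$ sum to at most $1+|\alpha_j^\circ|$. By Cauchy–Schwarz and $\ell\ge c/K$,
$$t_j^2\le CK^3\mathcal E\,\ell(\alpha_j^\circ)(1+|\alpha_j^\circ|).$$
By Lemma 1 this is at most $CK^3\mathcal E$, which is below $1/\log K$ if $c_0$ is small. The induction therefore continues. The bound is also at most $CK^4\mathcal E\,\ell(\alpha_j^\circ)^2$, because $1+|x|\le Cf(x)^{-1/3}$. The indices below $k_0$ are treated in the same way. ∎

### B.3. Proof of Lemma 2

Suppose the second difference is at most $\epsilon K^{-4}$, with $\epsilon\le1$. Take $\xi$ and $\zeta$ optimal in (16). Both $\alpha'$ and $\alpha''$ then have excess at most $\epsilon K^{-4}$. By Lemma 6, $\alpha_k'$ and $\alpha''_k$ lie within $C\sqrt\epsilon\,\ell(\alpha_k^\circ)$ of $\alpha_k^\circ$ for every $k$.

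Since $\xi_0<\zeta_1$ and $\xi_K>\zeta_{K+1}$, some $k\in\{1,\dots,K\}$ has $\xi_{k-1}\le\zeta_k$ and $\xi_k\ge\zeta_{k+1}$. For this $k$, $\alpha_k''=\zeta_k$ and $\alpha_k'=\zeta_{k+1}$. Thus $\zeta_{k+1}-\zeta_k\le C\sqrt\epsilon\,\ell(\alpha_k^\circ)$. Lemma 1 applied to $\zeta$, together with (3), gives $\zeta_{k+1}-\zeta_k\ge c\ell(\alpha_k^\circ)$. Hence $\epsilon$ is bounded below by a positive constant. ∎

### B.4. Proof of Lemma 3

Put $L=(\log n)/n$, $e_n=(\log n)/\sqrt n$ and $\mathcal E=D(\hat\alpha)-V_K$. Take $B=C\sqrt{\log n}$ so large that $\alpha^\circ\subset[-B,B]$ and $\int_{|x|>B}x^2f\le n^{-3}$. All statements below hold with probability tending to one. In particular, the data and $\hat\alpha$ lie in $[-B,B]$.

**Step 1: a crude bound.** Apply Bernstein's inequality to the intervals between the $j/n$-quantiles of $P$. This gives $|P_nI-PI|\le C(\sqrt{L\,PI}+L)$ simultaneously for all intervals $I$.

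Given $\alpha\subset[-B,B]$, cut $[-B,B]$ at the centers and their midpoints. On a piece $I$ of length $d$, Cauchy–Schwarz gives
$$|(P_n-P)\rho_\alpha1_I|=\Big|\int_0^d2w\,(P_n-P)(I\cap\{\rho_\alpha>w^2\})\,dw\Big|\le Cd\sqrt{L\,P\rho_\alpha1_I}+CLd^2 .$$
Summing over the pieces, $|(P_n-P)\rho_\alpha|\le C(e_n\sqrt{D(\alpha)}+e_n^2)$.

Apply this to $\hat\alpha$ and $\alpha^\circ$, and use $P_n\rho_{\hat\alpha}\le P_n\rho_{\alpha^\circ}$. We obtain $D(\hat\alpha)\le CK^{-2}$, and then
$$\mathcal E\le Ce_n/K=o(K^{-3}/\log K).$$
So Lemma 6 applies to $\hat\alpha_k=a_k(t_k)$. In particular $t_k^2\le1/\log K$ and $|t_{k+1}-t_k|=o(h_k)$, uniformly in $k$.

**Step 2: telescoping.** Fix a central index $k_0$. Move from $\alpha^\circ$ to $\hat\alpha$ as follows. First flow all centers to time $t_{k_0}$. Then, for $k=k_0,\dots,K-1$, flow the centers with index above $k$ from time $t_k$ to time $t_{k+1}$. Proceed symmetrically on the left. The centers stay ordered throughout.

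The $k$th move changes $\rho$ by a function $Z_{k,t,t'}$ that depends only on $k$ and $(t,t')=(t_k,t_{k+1})$. It vanishes to the left of $a_k(t)$. To the right, Lemma 1 and (3) give
$$|Z_{k,t,t'}(x)|\le C|t'-t|\{\mathrm{dist}(x,a(t))+h_k\}\le C|t'-t|\,\ell(T_{-t}x).$$
We have $f(T_ty)\le Cf(y)e^{C|ty|}$ and $|t\alpha_k^\circ|\le C$. Therefore
$$PZ_{k,t,t'}^2\le\frac{C(t'-t)^2}{K^2}\int_{\alpha_k^\circ}^\infty f(y)^{1/3}e^{C|ty|}\,dy\le\frac{C(t'-t)^2f(\alpha_k^\circ)^{1/3}}{K^2}\le\frac{C(t'-t)^2}{K^3h_k}.$$

On $[-B,B]$, this function is bounded by $CB|t'-t|$ and is $CB$-Lipschitz in $(t,t')$. Apply Bernstein's inequality on a grid of mesh $n^{-3}$ in the range $t^2\le1/\log K$, $|t'-t|\le ch_k$. A union bound gives, simultaneously for all $k,t,t'$,
$$|(P_n-P)Z_{k,t,t'}|\le C|t'-t|\Big\{\Big(\frac{L}{K^3h_k}\Big)^{1/2}+BL\Big\}+n^{-2}.$$

We sum these bounds using Cauchy–Schwarz, Lemma 6 and $\sum_kh_k\le2B$. The total is at most $C(\sqrt{\mathcal ELB}+B^2L)$. The first move changes $\rho$ by a function with second moment at most $Ct_{k_0}^2K^{-2}\le C\mathcal E$, and is handled by the same grid argument. Hence
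$$\mathcal E+P_n(\rho_{\alpha^\circ}-\rho_{\hat\alpha})=(P-P_n)(\rho_{\hat\alpha}-\rho_{\alpha^\circ})\le C(e_n\sqrt{\mathcal E}+e_n^2).$$

Both terms on the left are nonnegative, so both are at most $Ce_n^2$. Since $K^2e_n\to0$, Lemma 6 gives the first claim. For the second, $nP_n\rho_{\alpha^\circ}$ has mean $nV_K$ and variance at most $CnK^{-2}$, while $ne_n^2=o(\sqrt n/K)$. ∎

### B.5. Proofs of Lemmas 4 and 5

**Lemma 4.** As $b$ varies, the numbers $r_i(b)$ take $O(n^{2p})$ weak orderings, one for each face of an arrangement of $\binom n2$ hyperplanes. For each ordering, unions of $K+1$ intervals select at most $\sum_{j\le2K+2}\binom{n+1}j=e^{o(n)}$ subsets. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected supremum is at most $C\sqrt{o(n)/n}\to0$. ∎

**Lemma 5.** Pass to a subsequence along which the counting measure of $\alpha$, divided by $K$, converges vaguely to a measure $\nu$ of mass at most one. Let $\nu'$ be the density of its absolutely continuous part.

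For a compact interval $I$, the set $I\cap\{K^2\rho_\alpha>w^2\}$ is a union of at most $K+1$ intervals. Its length is at least $|I|-2w\nu(I)-o(1)$. Integrating against $2w\,dw$ gives
$$\lim_{\Lambda\to\infty}\liminf_n\int_I(K^2\rho_\alpha\wedge\Lambda)\,d\mu_n\ge\Big(\min_If_\sigma\Big)\frac{|I|^3}{12\,\nu(I)^2}.$$
Sum over ever finer partitions, and use Lebesgue differentiation and Fatou's lemma. For every interval $U$,
$$\lim_{\Lambda\to\infty}\liminf_n\int_U(K^2\rho_\alpha\wedge\Lambda)\,d\mu_n\ge\int_U\frac{f_\sigma}{12\,\nu'^2}.\tag{19}$$

For $U=\mathbb R$, Hölder's inequality bounds the right side below by $J(f_\sigma)$, which proves (a). In case (b), equality in Hölder's inequality forces $\nu'=g$, so the right side of (19) is $J\int_Ug$. These lower bounds on all intervals, together with convergence of the total mass to $J$, give weak convergence. Taking $U=\mathbb R$ shows that truncation at $\Lambda$ loses a vanishing amount of mass as $\Lambda\to\infty$, which is uniform integrability. ∎
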